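# A MAXIMUM PRINCIPLE PROOF OF THE FIXED POINT THEOREM FOR INTEGRAL CONTROL MEAN FIELD GAMES IN SMART GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large population of electric space heaters can offset fluctuations of renewable generation if its mean temperature can be steered. Kizilkale, Salhab and Malhamé modeled this task as a scalar linear quadratic mean field game with finitely many agent types, in which a cost coefficient integrates a locally Lipschitz function of the mean tracking error. They showed that the mean field operator is Lipschitz in suitable exponentially weighted norms and has a fixed point. We give a short proof of both statements, under the same assumptions and for the same weights, with the Lipschitz constant of the error function taken over the range of the tracking error. The mean response of each type solves a linear second order equation, and one maximum principle gives both its range and its Lipschitz dependence on the cost coefficient. Schauder's theorem is then applied to the cost coefficient, which is equicontinuous by construction.

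*Key words:* Mean field games; Integral control; Maximum principle; Smart grids.

## 1 Introduction

The heat stored in dwellings is an inexpensive buffer against variable wind and solar generation, but it is spread over too many devices to be managed centrally. Mean field games (MFGs) [3,6] provide decentralized control laws for such populations. Collective target tracking for space heaters is studied in [4], an integral control formulation is analyzed in [5], and an inverse Nash approach to thermostatic loads is proposed in [7].

In the model of Kizilkale, Salhab and Malhamé [5], the population acts on each agent through a cost coefficient that may grow without bound. Their fixed point theorem [5, Theorem 4] shows that the mean field equations nevertheless have a solution. Its proof, the only one known to us, has three parts:

- **(a)** An invariant set is found by modifying optimal controls on excursion intervals.
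- **(b)** The Lipschitz bound is obtained by estimating differences of Riccati solutions and carrying the estimate through a double integral formula.
- **(c)** Compactness is obtained from uniform bounds on the derivatives of the Riccati solution and of the mean response.

In this paper, we prove that theorem without these estimates. The Riccati solution cancels when the equation for the mean is differentiated once. What remains is a linear second order equation in which the unbounded coefficient has a favorable sign. Comparison with constants replaces (a), and comparison with an exponential replaces (b). Part (c) is not needed, because we take the cost coefficient as the unknown. The assumptions are those of [5]. The statement there contains a misprint in the interval that defines a Lipschitz constant, which is dealt with in Remark 6.

The weighted norm, the invariant set, the elementary estimate (10), and the use of the theorems of Schauder and Arzelà–Ascoli come from [5]. Our second order equation is the Euler–Lagrange equation of the tracking problem in [5, Remark 2]. Passing between the Riccati and Pontryagin forms of a linear quadratic problem is standard; see [1] for a recent use in a finite horizon MFG. The maximum principle is classical [8, Chapter 1], as is the combination of comparison functions with Schauder's theorem on the half-line (see for example [2]). Our contribution is the application of these tools to the present system. No result of [5] is used in the proofs.

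Section 2 recalls the model. Section 3 states three lemmas and the theorem, and Section 4 concludes. The proofs are in Appendices A and B. Appendix C verifies that the Riccati and offset equations are uniquely solvable, a standard fact that [5] uses without proof.

We use the following notation. $\mathbf C_l$ is the set of continuous functions $q$ on $[0,\infty)$ such that $0\le q_t\le Ct$ for some constant $C$ and all $t$. For $k>0$, we set $\|x\|_k\triangleq\sup_{t\ge0}e^{-kt}|x_t|$, and $\mathbf C_k$ is the normed space of continuous functions with $\|x\|_k<\infty$. Thus $\mathbf C_l\subset\mathbf C_k$. A dot denotes a time derivative.

## 2 THE SPACE HEATER POPULATION MODEL

We first recall the game of [5], and then the deterministic system that the theorem concerns.

### 2.1 Dynamics and Costs

The temperature of dwelling $i$, $1\le i\le N$, obeys
$$dx^i_t=[-a^i(x^i_t-x^i_0)+b^iu^i_t]\,dt+\sigma\,dw^i_t,$$
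where the $w^i$ are independent Wiener processes and the $x_0^i$ are i.i.d. with mean $\bar x_0$. Agent $i$ minimizes
$$\mathbb E\int_0^\infty e^{-\delta t}\Big[\frac{q_t}{2}(x^i_t-z)^2+\frac{q^{x_0}}{2}(x^i_t-x^i_0)^2+\frac r2(u^i_t)^2\Big]dt .$$
Here $z$ is a comfort limit. The coefficient $q_t$, written $q^y_t$ in [5], accumulates a continuous function $g$ of the gap between the average temperature and a target $y$.

**A1:** There are $m$ types of agents. Type $s$ has parameters $a^s,b^s>0$ and limiting proportion $n_s>0$, with $\sum_s n_s=1$. Moreover $r,\delta>0$, $q^{x_0}\ge0$, and $z\le y\le\bar x_0$.

Assumption **A1** is in force throughout. The ordering $z\le y\le\bar x_0$ is the case analyzed in [5]. The opposite ordering reduces to it on changing the sign of all temperatures and replacing $g(x)$ by $-g(-x)$. In [5], $g$ is also increasing and of at most linear growth; we need neither property. We write
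$$D\triangleq\bar x_0-z\ge0,\qquad \beta^s\triangleq\frac{(b^s)^2}{r},\qquad c^s\triangleq a^s(a^s+\delta)+\beta^sq^{x_0}>0 .$$

### 2.2 The Mean Field Equations

**Definition 1** ([5]). The *collective target tracking equation system* is, for $t\ge0$ and $1\le s\le m$,
$$q_t=\Big|\int_0^t g(\bar x_\tau-y)\,d\tau\Big|,\tag{1}$$
$$\dot\pi^s_t=(2a^s+\delta)\pi^s_t+\beta^s(\pi^s_t)^2-q_t-q^{x_0},\tag{2}$$
$$\dot\alpha^s_t=(a^s+\delta+\beta^s\pi^s_t)\alpha^s_t-(a^s\pi^s_t-q^{x_0})D,\tag{3}$$
$$\dot{\bar x}^s_t=-(a^s+\beta^s\pi^s_t)\bar x^s_t-\beta^s(\alpha^s_t-\pi^s_tz)+a^s\bar x_0,\qquad \bar x^s_0=\bar x_0,\tag{4}$$
$$\bar x_t=\sum_{s=1}^m n_s\bar x^s_t .\tag{5}$$

Here $\pi^s$ is the nonnegative solution of the Riccati equation (2), and $\alpha^s$ is the bounded solution of the offset equation (3). For every $q\in\mathbf C_l$, both exist and are unique (Appendix C).

## 3 FIXED POINT ANALYSIS

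Let $\mathcal G\subset\mathbf C_k$ be the set of continuous functions on $[0,\infty)$ with values in $[z,\bar x_0]$. Equation (1) defines an operator $\Delta:\mathcal G\to\mathbf C_l$, $\bar x\mapsto q$. Equations (2)–(4) define an operator $\mathcal T^s:q\mapsto\bar x^s$ on $\mathbf C_l$. With
$$\mathcal T\triangleq\sum_{s=1}^m n_s\mathcal T^s,\qquad \mathcal M\triangleq\mathcal T\circ\Delta,$$
system (1)–(5) reads $\bar x=\mathcal M(\bar x)$. The three lemmas below are proved in Appendix A.

### 3.1 A Second Order Equation for the Mean

For $q\in\mathbf C_l$, define the linear differential operator
$$L^s_qw\triangleq-\ddot w+\delta\dot w+(c^s+\beta^sq)\,w .$$

**Lemma 2.** *For $q\in\mathbf C_l$, the function $v=\mathcal T^s(q)-z$ is bounded, of class $C^2$, and satisfies*
$$L^s_qv=c^sD,\qquad v_0=D.\tag{6}$$

### 3.2 Maximum Principle and Response Bounds

**Lemma 3.** *Let $q\in\mathbf C_l$, and let $w\in C^2[0,\infty)$ be bounded below. If $w_0\ge0$ and $L^s_qw\ge0$, then $w\ge0$.*

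We use this principle with constants and with multiples of $e^{kt}$ as comparison functions. Since $q\ge0$,
$$L^s_q\,e^{kt}\ge\kappa^s e^{kt},\qquad \kappa^s\triangleq c^s+\delta k-k^2=(a^s+k)(a^s+\delta-k)+\beta^sq^{x_0}.\tag{7}$$
In particular, $\kappa^s>0$ when $0<k<a^s+\delta$.

**Lemma 4.** *Let $0<k<a^s+\delta$. For all $q,\tilde q\in\mathbf C_l$, we have $\mathcal T^s(q)\in\mathcal G$ and*
$$\|\mathcal T^s(q)-\mathcal T^s(\tilde q)\|_k\le\frac{\beta^sD}{\kappa^s}\,\|q-\tilde q\|_k .$$

### 3.3 Fixed Point Theorem

We can now state the theorem of [5], with an explicit constant. Its proof is in Appendix B.

**A2:** The function $g$ is locally Lipschitz.

**Theorem 5.** *Let **A1** and **A2** hold, and let $0<k<\min_s a^s+\delta$. Let $\lambda$ be the Lipschitz constant of $g$ on $I\triangleq[z-y,\bar x_0-y]$. Then $\mathcal M$ maps $\mathcal G$ into itself, and:*

*i. for all $\bar x',\bar x''\in\mathcal G$,*
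$$\|\mathcal M(\bar x')-\mathcal M(\bar x'')\|_k\le\lambda R_k\|\bar x'-\bar x''\|_k,\qquad R_k\triangleq\frac Dk\sum_{s=1}^m\frac{n_s\beta^s}{\kappa^s};$$

*ii. $\mathcal M$ has at least one fixed point in $\mathcal G$.*

The constant $R_k$ does not depend on $g$. It is positive unless $D=0$, in which case $\mathcal G$ is a single point and any positive constant serves.

**Remark 6** (The interval defining $\lambda$). The interval $I$ is the range of the error $\bar x_t-y$ over $\bar x\in\mathcal G$. The proof in [5] uses the Lipschitz constant on $[-D,D]\supset I$, so Theorem 5 contains what is proved there. The statement in [5] prints instead the Lipschitz constant $\lambda_0$ on $I_0=[y-\bar x_0,\bar x_0-y]$. If $y-z\le\bar x_0-y$, then $I\subset I_0$ and the printed form follows from ours. It also follows whenever $\lambda_0>0$, if $R_k$ is allowed to absorb the factor $\lambda/\lambda_0$.

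If $\rho\triangleq2y-z-\bar x_0>0$, the printed form cannot hold with a constant independent of $g$. Indeed, take $g(x)=\varepsilon x+\min(0,x+\bar x_0-y)$, so that $\lambda_0\le\varepsilon$. The constant trajectories $y$ and $z$ give $\Delta(y)=0$ and $\Delta(z)_t=(\rho+\varepsilon(y-z))t$. As $\varepsilon\downarrow0$, such a bound and Lemma 4 would give $\mathcal T(\rho t)=\mathcal T(0)\equiv\bar x_0$. Since $\mathcal T^s(\rho t)\le\bar x_0$, this forces $\mathcal T^s(\rho t)\equiv\bar x_0$ for every $s$, which contradicts (6).

**Remark 7.** Statement ii holds for every continuous $g$, because its proof uses **A2** only for the continuity of $\Delta$. That continuity also follows by dominated convergence from
$$\|\Delta(\bar x')-\Delta(\bar x'')\|_k\le\int_0^\infty e^{-k\tau}\,|g(\bar x'_\tau-y)-g(\bar x''_\tau-y)|\,d\tau .$$

## 4 CONCLUDING REMARKS

The growth of the cost coefficient, which is the main difficulty in the Riccati formulation, is harmless in (6), since the maximum principle uses only its sign. The factorization in (7) also explains the condition $k<\min_s a^s+\delta$ found in [5]. The argument relies on each agent having a scalar state. We have not addressed the finite population $\epsilon$-Nash property, stated separately in [5, Theorem 6], or whether a fixed point converges to the target $y$.

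## Appendix A. Preliminary results

The type $s$ is fixed in this appendix, and we drop the superscript.

**Proof of Lemma 2.** Set $A=a+\beta\pi$ and $\gamma=aD-\beta\alpha$. In these variables, (2)–(4) become
$$\dot A=(A+\delta)A-c-\beta q,\qquad \dot\gamma=(A+\delta)\gamma-cD,\qquad \dot v=\gamma-Av,\tag{8}$$
with $v_0=D$. Since $A\ge a$ and $\gamma$ is bounded, the last equation gives $|v_t|\le D+a^{-1}\sup|\gamma|$. It also shows that $v$ is $C^2$, with
$$\ddot v=\dot\gamma-\dot Av-A\dot v=(A+\delta)(\gamma-Av)-cD+(c+\beta q)v-A\dot v=\delta\dot v+(c+\beta q)v-cD .$$
This is (6). ∎

**Proof of Lemma 3.** Let $\varepsilon>0$ and $h_t=w_t+\varepsilon t$. Then $h_0\ge0$, $h_t\to\infty$ as $t\to\infty$, and
$$L_qh=L_qw+\varepsilon\delta+\varepsilon(c+\beta q)t\ge0 .$$
If $h$ took a negative value, it would attain a negative minimum at some $t>0$. There $\dot h_t=0$ and $\ddot h_t\ge0$, so $(L_qh)_t\le(c+\beta q_t)h_t<0$, a contradiction. Hence $h\ge0$, and we let $\varepsilon\downarrow0$. ∎

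**Proof of Lemma 4.** Let $v=\mathcal T^s(q)-z$ and $\tilde v=\mathcal T^s(\tilde q)-z$. By Lemma 2, the functions $v$ and $D-v$ are bounded and nonnegative at $t=0$, and
$$L_qv=cD\ge0,\qquad L_q(D-v)=\beta qD\ge0 .$$
Lemma 3 gives $0\le v\le D$, that is, $\mathcal T^s(q)\in\mathcal G$. Likewise $0\le\tilde v\le D$.

Subtracting the equations (6) for $v$ and $\tilde v$ gives $L_q(v-\tilde v)=\beta(\tilde q-q)\tilde v$. With $K=\beta D\|q-\tilde q\|_k/\kappa$, inequality (7) then yields
$$|L_q(v-\tilde v)|\le\beta D\|q-\tilde q\|_k\,e^{kt}\le L_q(Ke^{kt}).$$
The two functions $Ke^{kt}\pm(v-\tilde v)$ are bounded below and equal $K\ge0$ at $t=0$. By Lemma 3 both are nonnegative, so $\|v-\tilde v\|_k\le K$. ∎

## Appendix B. Proof of the fixed point theorem

We use two classical results [9].

- *Arzelà–Ascoli theorem.* A pointwise bounded, equicontinuous sequence of real functions on a compact interval has a uniformly convergent subsequence.
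- *Schauder's theorem.* A continuous map from a nonempty compact convex subset of a normed space into itself has a fixed point.

**Proof of Theorem 5.** Since $\mathcal G$ is convex, Lemma 4 shows that $\mathcal T$ maps $\mathbf C_l$ into $\mathcal G$, so $\mathcal M(\mathcal G)\subset\mathcal G$. It also gives
$$\|\mathcal T(q)-\mathcal T(\tilde q)\|_k\le kR_k\|q-\tilde q\|_k .\tag{9}$$

i) For $\bar x',\bar x''\in\mathcal G$ and $t\ge0$,
$$e^{-kt}|\Delta(\bar x')_t-\Delta(\bar x'')_t|\le\lambda e^{-kt}\int_0^te^{k\tau}\|\bar x'-\bar x''\|_k\,d\tau\le\frac\lambda k\|\bar x'-\bar x''\|_k .\tag{10}$$
Combining (9) and (10) proves the first statement.

ii) Let $k_0=\max_I|g|$, and let $\mathcal Q\subset\mathbf C_l$ be the set of nonnegative $k_0$-Lipschitz functions on $[0,\infty)$ that vanish at $0$. This set is nonempty and convex, and $\Delta(\mathcal G)\subset\mathcal Q$ by (1).

It is also compact in $\mathbf C_k$. Indeed, by the Arzelà–Ascoli theorem and a diagonal argument, any sequence in $\mathcal Q$ has a subsequence $q^{(n)}$ that converges uniformly on bounded intervals to some $q\in\mathcal Q$. Moreover $e^{-kt}|q^{(n)}_t-q_t|\le k_0te^{-kt}$, which tends to $0$ as $t\to\infty$. Hence $\|q^{(n)}-q\|_k\to0$.

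By (9) and (10), the map $\Delta\circ\mathcal T:\mathcal Q\to\mathcal Q$ is continuous. Schauder's theorem provides $q^*\in\mathcal Q$ with $\Delta(\mathcal T(q^*))=q^*$. Then $\bar x=\mathcal T(q^*)\in\mathcal G$ satisfies
$$\mathcal M(\bar x)=\mathcal T(\Delta(\bar x))=\mathcal T(q^*)=\bar x .\qquad ∎$$

## Appendix C. Solvability of the Riccati and offset equations

For completeness, we give the standard argument showing that $\mathcal T^s$ is well defined. We again drop the superscript $s$.

**Lemma 8.** *For $q\in\mathbf C_l$, equation (2) has exactly one nonnegative solution on $[0,\infty)$. For this solution, (3) has exactly one bounded solution.*

**Proof.** Let $f=q+q^{x_0}\ge0$, and solve (2) backward from $\pi^T_T=0$. As long as the solution exists,
$$\pi^T_t=\int_t^T\exp\Big(-\int_t^\tau(2a+\delta+\beta\pi^T_\eta)\,d\eta\Big)f_\tau\,d\tau .$$
Hence $\pi^T_t\ge0$, and therefore $\pi^T_t\le\int_t^\infty e^{-\delta(\tau-t)}f_\tau\,d\tau$. The right side is locally bounded in $t$ and independent of $T$, so $\pi^T$ exists on $[0,T]$. Solutions of (2) do not cross, and $\pi^{T'}_T\ge0=\pi^T_T$ for $T'>T$, so $\pi^T_t$ is nondecreasing in $T$. By dominated convergence in the integrated form of (2), its limit is a nonnegative solution.

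If there were two nonnegative solutions $\pi>\tilde\pi$, their difference $d$ would satisfy
$$\dot d=\big(2a+\delta+\beta(\pi+\tilde\pi)\big)d\ge\beta d^2,$$
and would blow up in finite time. This proves uniqueness.

Finally, write (3) as $\dot\alpha=B\alpha-F$, where $B=a+\delta+\beta\pi\ge\delta$ and $F=(a\pi-q^{x_0})D$. Then $|F|\le CB$ for some constant $C$, so
$$\alpha_t=\int_t^\infty\exp\Big(-\int_t^\tau B_\eta\,d\eta\Big)F_\tau\,d\tau$$
is a solution with $|\alpha|\le C$. Any other solution differs from it by a nonzero multiple of $\exp\int_0^tB_\eta\,d\eta$, which is unbounded. ∎

## References

[1] N. Al Dandachly, S. Gao and R. Malhamé. Price-coordinated mean field games with state augmentation for decentralized battery charging. arXiv:2604.05269, 2026.

[2] S. Djebali and S. Zahar. Upper and lower solutions for BVPs on the half-line with variable coefficient and derivative depending nonlinearity. *Electronic Journal of Qualitative Theory of Differential Equations*, 2011.

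[3] M. Huang, P. E. Caines and R. P. Malhamé. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized ε-Nash equilibria. *IEEE Transactions on Automatic Control*, 52(9):1560–1571, 2007.

[4] A. C. Kizilkale and R. P. Malhamé. Collective target tracking mean field control for electric space heaters. In *22nd Mediterranean Conference on Control and Automation*, 2014.

[5] A. C. Kizilkale, R. Salhab and R. P. Malhamé. An integral control formulation of mean field game based large scale coordination of loads in smart grids. *Automatica*, 100:312–322, 2019. Statements are cited as they appear in arXiv:1803.00040.

[6] J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2(1):229–260, 2007.

[7] Q. Lenet, M. S. Nazir and R. P. Malhamé. An inverse Nash mean field game-based strategy for the decentralized control of thermostatic loads. In *60th IEEE Conference on Decision and Control*, 2021.

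[8] M. H. Protter and H. F. Weinberger. *Maximum Principles in Differential Equations*. Prentice-Hall, 1967.

[9] W. Rudin. *Functional Analysis*, 2nd edition. McGraw-Hill, 1991.
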